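# The Advantage of Rational Neural Networks Is Set by the Input Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Townsend showed that a GELU network with bounded weights can need $\Omega(\log(1/\varepsilon))$ parameters to approximate a rational function within $\varepsilon$. Their upper bound for a well-conditioned rational network of width $k$ and depth $M$ is $O(kM\log^2(1/\varepsilon))$. We determine the worst-case cost as $\varepsilon\to0$, including its leading constant. Consider feedforward GELU networks with skip connections and weights at most $B$, and put $\gamma=B\max|G'|\approx1.129B$. Every bounded $1$-Lipschitz rational network on $[-1,1]^d$, of any fixed width and depth and with arbitrary coefficients, can be approximated with $(d+o(1))\log_\gamma(1/\varepsilon)$ connections. The constant $d$ cannot be lowered, even for targets with one hidden layer. The upper bound extends to ReLU networks and to all Lipschitz semialgebraic functions of bounded complexity.

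## 1. Introduction

Two activation functions can be compared by the cost of simulating one with the other. A rational activation produces a feature of width $\varepsilon$ with one neuron, by placing a pole near the real line. A smooth activation with bounded weights has to magnify its input by $1/\varepsilon$, and each connection supplies only a constant factor. This is the mechanism behind the scalar lower bound of Tang and Townsend (2026, Theorem 4.2).

For a whole network, one expects to pay this price at every neuron. Their Theorem 4.4(2) accordingly states a lower bound of $\Omega(kM\log(1/\varepsilon))$, although the appendix to which it refers proves only upper bounds. We show that the price is paid once per input coordinate. All the neurons of the target can share $d$ amplifiers, and some targets need all $d$.

### Contributions

- We prove an upper bound of $(d+o(1))\log_\gamma(1/\varepsilon)$. It removes a logarithm and the factor $kM$ from the previous bound, uses bounded weights, and is uniform in the location of the poles.
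- We prove a lower bound of $(1-\delta)\,d\log_\gamma(1/\varepsilon)$ for every $\delta>0$. It holds for scalar outputs and for approximating networks of any depth and connectivity.
- We deduce that, for Lipschitz targets and with skip connections allowed, the factor $kM$ in the network-level lower bound must be replaced by $d$.

## 2. Related Work

Telgarsky (2017) and Boullé et al. (2020) compared rational and ReLU networks. Tang and Townsend (2026), the closest work to ours, extended the comparison to smooth activations. If weights may grow as $\varepsilon\to0$, GELU networks simulate ReLU neurons and products at constant cost (Zhang et al., 2024; Yakovlev and Puchkin, 2025). The weight bound is therefore essential.

Our lower bound starts from Morgenstern's (1973) determinant argument for linear circuits with bounded coefficients. To handle nonlinear networks with one output, we combine it with Besicovitch's (1952) volume inequality and a Lyapunov–Schmidt reduction.

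Our construction uses the Richardson squaring block of Tang and Townsend with different parameters, and the series evaluation methods of Paterson and Stockmeyer (1973) and Smith (1989). Lemma A.6 is a computational relative of the preparation theorem of Lion and Rolin (1997). Its induction on roots of derivatives follows an idea of Cohen (1969).

## 3. Rational and Bounded-Weight Networks

Let $G$ be the exact GELU, its tanh approximation, or SiLU. We use the following properties, which all three have.

- **(G1)** $G$ is real analytic, and each derivative of positive order is bounded on $\mathbb R$.
- **(G2)** $G(0)=0$, $G''(0)>0$, $G(t)-G(-t)=t$, and $|G(t)-\max(t,0)|=O(e^{-|t|/2})$.
- **(G3)** $G$ is increasing on $[0,\infty)$ and nonpositive on $(-\infty,0]$. For some $t_*>0$ we have $G'(t_*)=\kappa:=\max|G'|>1$.

Fix $B\ge2$ and put $\gamma=\kappa B$. A *$G$-network* computes
$$z_u=b_u+\sum_{i=1}^dE_{ui}x_i+\sum_{v<u}A_{uv}G(z_v),\qquad u=1,\dots,V,\tag{1}$$
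and outputs $F(x)=z_V$. All entries of $A$ and $E$ have magnitude at most $B$. Connections may skip layers, as in Yarotsky (2017).

The *size* $W$ is the number of nonzero entries of $A$ and $E$. Deleting unused nodes gives $V\le W+1$, so counting biases would at most double the size, up to one parameter. Biases are unrestricted in our lower bound and bounded in terms of $B$ in our construction.

If node $u$ has $k_u$ incoming connections, then $\max(1,\gamma k_u)\le\gamma^{k_u}$. By induction on $u$, additive errors of at most $\Delta$ in the inputs and in the equations (1) change each $z_u$ by at most
$$(W+2)\gamma^W\Delta.\tag{2}$$

A family $\{f_t\}_{t\in T}$ is *semialgebraic* if the graph of $(t,x)\mapsto f_t(x)$ is a finite Boolean combination of polynomial inequalities. The rational networks with a given width, depth and activation degree, and with no vanishing denominator on $[-1,1]^d$, form such a family. We use three standard facts (Bochnak et al., 1998; Basu et al., 2006).

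- **(S1)** Semialgebraic sets are closed under first-order definitions and admit semialgebraic choice functions. A semialgebraic function is piecewise a root of a polynomial with nonvanishing leading coefficient.
- **(S2)** A semialgebraic function on $(0,1)$ grows at most polynomially at $0$. The members of a semialgebraic family of continuous functions on a closed ball have a common Hölder exponent. (Their moduli of continuity have Puiseux expansions with bounded denominators.)
- **(S3)** Two points in one connected component of a semialgebraic set are joined within the set by a path of at most $K_*$ arcs, on each of which every coordinate is monotone. Here $K_*$ depends only on the dimension and on the number and degrees of the defining polynomials.

## 4. Our Theoretical Results

Errors are measured in $L^\infty([-1,1]^d)$. Some bound on the Lipschitz constant $\Lambda$ of the target is needed. Without one, (2) shows that the single neuron $\nu^2/(\nu^2+x^2)$ has unbounded cost as $\nu\to0$ at fixed accuracy. We allow $\Lambda$ to depend on $\varepsilon$. The hard example of Tang and Townsend has $\Lambda\asymp\varepsilon^{-1/2}$.

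### 4.1 Approximation of Rational Networks by Smooth Activations

**Theorem 1 (Upper bound).** *Let $\mathcal F$ be a semialgebraic family of continuous functions on $[-1,1]^d$. Let $0<\varepsilon<1\le\Lambda$, with $\Lambda/\varepsilon$ sufficiently large. Every $\Lambda$-Lipschitz $f\in\mathcal F$ with $|f|\le1$ is within $\varepsilon$ of a $G$-network of size at most*
$$d\log_\gamma(\Lambda/\varepsilon)+O\big(\log^{15/16}(\Lambda/\varepsilon)\big).$$
*The threshold and the implied constant depend only on $\mathcal F$, $G$ and $B$.*

The proof is in Appendix A. It treats the coordinates one at a time. Once the earlier coordinates are fixed, the target is determined in a well-conditioned way by the distances from the next coordinate to finitely many centres. A single amplifier measures all these distances, because at each scale essentially only one of them carries new information.

### 4.2 A Matching Lower Bound

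**Theorem 2 (Lower bound).** *For every $d\ge1$ and $0<\delta<1$ there are $k$ and $\varepsilon_0>0$ with the following property. For all $0<\varepsilon\le\varepsilon_0$ and $\Lambda\ge1$, there is a $\Lambda$-Lipschitz rational network $f$ with $|f|\le1$ such that every $G$-network within $\varepsilon$ of $f$ has size at least*
$$(1-\delta)\,d\log_\gamma(\Lambda/\varepsilon).$$
*The network $f$ has one hidden layer of $k$ neurons, with an activation of the form $\nu^2/(\nu^2+t^2)$.*

Large curvature, even in every direction, does not imply this bound. For $\nu=10\varepsilon$, the function $\nu^3/(\nu^2+\|x\|^2)$ has Hessian $-(2/\nu)I$ at the origin. It is also a $(1/\nu)$-Lipschitz function of $\|x\|^2$. By Lemma A.1 and the one-dimensional case of Theorem 1, it costs at most $(2+o(1))\log_\gamma(1/\varepsilon)$ in every dimension.

The proof, in Appendix B, is global. If a network is too small, all its neurons are nearly constant along some path across a small cube. Near that path the network is almost an algebraic function of bounded complexity, so it cannot follow an oscillating target.

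### 4.3 The Network-Level Constant

For a rational architecture $\mathcal A$ with $d$ inputs, let $W_{\mathcal A}(\varepsilon)$ be the worst-case size needed to approximate a $1$-Lipschitz function, bounded by $1$, that $\mathcal A$ realizes. Theorems 1 and 2 give the following.

**Corollary 3.**
$$\sup_{\mathcal A}\ \liminf_{\varepsilon\to0}\frac{W_{\mathcal A}(\varepsilon)}{\log(1/\varepsilon)}=\sup_{\mathcal A}\ \limsup_{\varepsilon\to0}\frac{W_{\mathcal A}(\varepsilon)}{\log(1/\varepsilon)}=\frac d{\log(B\max|G'|)}.$$

### 4.4 Extensions and Implications

Fix $d$ and $a$, and allow $\Lambda\le\varepsilon^{-a}$. In model (1), Theorem 1 excludes any lower bound $c(k,M)\log(1/\varepsilon)$ in which $c(k,M)$ is unbounded. At high accuracy, the advantage of rational activations does not accumulate with depth.

Theorem 1 also covers ReLU networks and the pole-free Padé activations with absolute values that are used in practice. Replacing each ReLU by a rescaled GELU costs order $\log(1/\varepsilon)$ per neuron, whereas Theorem 1 pays this once per input.

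## 5. Limitations and Future Work

The lower bound applies to strictly layered networks, but the construction uses skip connections. We do not determine the cost when every signal must be copied through every layer. The lower-order term in Theorem 1 depends on the target architecture and may be very large, so the result is asymptotic. The width in Theorem 2 depends on $\delta$, and we do not know whether one fixed architecture attains the supremum in Corollary 3.

## References

- Basu, S., Pollack, R., and Roy, M.-F. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
- Besicovitch, A. S. On two problems of Loewner. *J. London Math. Soc.* 27, 1952.
- Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
- Boullé, N., Nakatsukasa, Y., and Townsend, A. Rational neural networks. *NeurIPS*, 2020.
- Cohen, P. J. Decision procedures for real and p-adic fields. *Comm. Pure Appl. Math.* 22, 1969.
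- Lion, J.-M. and Rolin, J.-P. Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier* 47, 1997.
- Milnor, J. *Dynamics in One Complex Variable*, 3rd ed. Princeton, 2006.
- Morgenstern, J. Note on a lower bound of the linear complexity of the fast Fourier transform. *J. ACM* 20, 1973.
- Paterson, M. and Stockmeyer, L. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.* 2, 1973.
- Petrunin, A. Metric geometry on manifolds: two lectures. arXiv:2010.10040, 2020.
- Smith, D. M. Efficient multiple-precision evaluation of elementary functions. *Math. Comp.* 52, 1989.
- Tang, M. and Townsend, A. Rational neural networks have expressivity advantages. *ICML*, 2026. arXiv:2602.12390.
- Telgarsky, M. Neural networks and rational functions. *ICML*, 2017.
- Yakovlev, K. and Puchkin, N. Approximation capabilities of feedforward neural networks with GELU activations. arXiv:2512.21749, 2025.
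- Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
- Zhang, S., Lu, J., and Zhao, H. Deep network approximation: beyond ReLU to diverse activation functions. *JMLR* 25, 2024.

## Appendix A. The Construction

Steps 1 and 2 build arithmetic of sublinear size and an amplifier with optimal gain. Steps 3 and 4 measure the distances from one coordinate to several centres. Step 5 reduces semialgebraic functions to polynomials, and Step 6 is an induction on the dimension.

Let $n$ be large, $N=n\log n$ and $s=n^{1/3}$. An error is *negligible* if it is $O(e^{-Cn})$ for every fixed $C$. A quantity is *cheap*, given certain others, if a network of size $O(n^{7/8})$ computes it from them with negligible error.

Every network below has size $O(n)$. By (2), negligible errors at the outputs of its blocks remain negligible, so we may analyse each block on exact inputs. Since $t=G(t)-G(-t)$, linear nodes are available at constant overhead. Adding or multiplying by a constant $a$ costs $O(\log(2+|a|))$, by repeated doubling.

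### Step 1: Arithmetic of sublinear size

**Lemma A.1.** *On arguments of magnitude $n^{O(1)}$, each of (a)–(c) can be computed with negligible error and size $O(n^{5/6}\log^2n)$.*

*(a) Products.*

*(b) $\varphi(t)$ for $|t|\le e^{-s}$, where $\varphi$ is a fixed function that is real analytic at $0$.*

*(c) $e^t$ for $t\le O(\log n)$, and $\log t$ and fixed powers of $t$ for $t\ge n^{-O(1)}$.*

*(d) (Branching.) Let $\tau$ be an available real number of any magnitude. Let $a<b$, with $|a|$, $|b|$ and $1/(b-a)$ at most $n^{O(1)}$. Suppose one block returns a value $v$, with $|v|\le n^{O(1)}$, whenever $\tau\ge a$, and another returns $v$ whenever $\tau\le b$. Then $O(\sqrt N)$ more connections return $v$ in all cases. If the two blocks have error $\Delta\le1$ where they apply, the result has error $O(\Delta)$ plus a negligible term.*

*Proof.* (a) By scaling and polarization, it suffices to square $t\in[-1,1]$. The function
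$$S(y)=\frac{G(yt)+G(-yt)}{G''(0)y^2}$$
is a power series in $y^2$. Its constant term is $t^2$, and its $l$th coefficient is at most $C^{l+1}$ in magnitude.

Let $J=\lceil\sqrt N\rceil$, and extrapolate in $y^2$ to $0$ from $y_j=2^{-j}e^{-J}$, $0\le j<J$. The Lagrange weights $\lambda_j=\prod_{i\ne j}(1-4^{i-j})^{-1}$ are bounded by $2$. Hence $\sum_j\lambda_jS(y_j)$ differs from $t^2$ by $O(J(Ce^{-2J})^J)$, which is negligible. The coefficients $\lambda_j/y_j^2$ are at most $e^{O(J)}$ in magnitude. Divide them by a common factor, form the sum, and restore that factor once. The size is $O(\sqrt N)$.

(b) The Taylor polynomial of degree $D=\lceil2N/s\rceil$ has negligible error. Rescale $t$ by a constant so that its coefficients are bounded. With $m=\lceil\sqrt D\rceil$, compute $t,\dots,t^m$, split the polynomial into blocks of length $m$, and apply Horner's rule in $t^m$. This uses $O(\sqrt D)$ products and $O(D)$ other connections, for size $O(n^{5/6}\log n)$.

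(c) For $e^t$, apply (b) to $t/2^j$ with $j=O(s)$ and square $j$ times. For $\log t$, iterate $y\mapsto y-1+te^{-y}$ from $y=C\log n\ge\log t$. The error evolves by $\Delta\mapsto\Delta-1+e^{-\Delta}$. It stays nonnegative, drops by at least $1/2$ while $\Delta\ge1$, and is mapped below $\Delta^2/2$. Thus $O(\log n)$ iterations suffice. Powers follow from these two functions.

(d) By (G1) and (G2),
$$c(t)=G(t+1)-G(t-1)-1\tag{3}$$
is odd, bounded and Lipschitz, and $c(t)=\operatorname{sign}t+O(e^{-|t|/2})$. Define the *switch*
$$\sigma=\tfrac12+\tfrac12\,c\Big(2N\,\frac{2\tau-a-b}{b-a}\Big).$$
It is bounded. Up to negligible error, it is $1$ for $\tau\ge b$ and $0$ for $\tau\le a$.

Pass the outputs of both blocks through $t\mapsto G(t+L)-G(t-L)-L$, where $L=n^{O(1)}$ exceeds $\sup|v|+2N$. This preserves correct values up to negligible error and bounds all others by $O(L)$. Combine the results with weights $\sigma$ and $1-\sigma$. ∎

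Thus $O(\log n)$ operations of this kind are cheap, and we may branch on overlapping conditions. For example, branching on $t\ge-1$ or $t\le1$ shows that $\tanh t$ is cheap. Among boundedly many numbers, we can also branch to one that is within $O(1)$ of the largest.

Small numbers are stored in *floating form at resolution $\eta\ge0$*:
$$[z]_\eta=(\mu,\ell),\qquad e^\ell=\sqrt{z^2+\eta^2},\qquad z=\mu e^\ell.$$
We set $[0]_0=(0,0)$. Below, all exponents $\ell$ are $O(n)$. Either $\eta=0$, or $\log\eta=O(n)$ is available.

**Lemma A.2.** *(a) Suppose $z=\sum_i\mu_ie^{\ell_i}$ has boundedly many terms, with $\mu_i=O(1)$ and $e^{\ell_i}\le n^{O(1)}(|z|+\eta)$. Then $[z]_\eta$ is cheap given the $\mu_i$ and $\ell_i$.*

*(b) If $e^\lambda\ge\eta>0$ and $\lambda=O(n)$, then $\tanh(ze^{-\lambda})$ is cheap given $[z]_\eta$ and $\lambda$.*

*Proof.* (a) Among the $\ell_i$ and $\log\eta$ (omitted if $\eta=0$), branch to a number $\ell$ within $O(1)$ of the largest. Then $ze^{-\ell}$ and $\eta e^{-\ell}$ are cheap. The sum $p$ of their squares lies between $n^{-O(1)}$ and $O(1)$, and $[z]_\eta=(ze^{-\ell}p^{-1/2},\ \ell+\frac12\log p)$.

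(b) Let $[z]_\eta=(\mu,\ell)$. If $\ell-\lambda\le3\log N$, compute $\tanh(\mu e^{\ell-\lambda})$ directly. If $\ell-\lambda\ge2\log N$, then $|\mu|\ge1/2$ and the answer is $\operatorname{sign}\mu$ up to negligible error. ∎

### Step 2: An amplifier with optimal gain

Put $w=\lceil n^{15/16}\rceil\log\gamma$.

**Lemma A.3.** *A network of size $w/\log\gamma+O(n^{7/8})$ maps $\tanh u$ to $\tanh(e^wu)$, with negligible error for $|u|\le2$.*

*Proof.* Let $h(t)=B(G(t_*+t)-G(t_*))$, so that $h(0)=0$ and $h'(0)=\gamma$. If $t$ is stored as the pre-activation $t_*+t$, each application of $h$ costs one connection.

Koenigs' linearization theorem (Milnor, 2006, §8) gives a real analytic $\Psi(t)=t+O(t^2)$ satisfying $h(\Psi(t))=\Psi(\gamma t)$ near $0$. This identity extends $\Psi$ to $\mathbb R$. By (G3), $h$ preserves signs and maps $\{|t|\ge c_0\}$ into itself for all small $c_0>0$. Hence $\Psi$ preserves signs, and $|\Psi(t)|\ge c_1\min(|t|,1)$ for some $c_1>0$.

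Recover $u$ and compute $\Psi(e^{-2s}u)$ by Lemma A.1. Apply $h$ exactly $w/\log\gamma$ times, and multiply by $e^{2s}$. With $v=e^wu$, the result is $y=e^{2s}\Psi(e^{-2s}v)$.

If $y\ge2N$ or $y\le-2N$, then $|v|\ge N$ and we return the sign of $y$. If $|y|\le3N$, then $v=O(N)$. In that case $v=e^{2s}\Psi^{-1}(e^{-2s}y)$ is cheap by Lemma A.1(b), and so is $\tanh v$. ∎

### Step 3: Sharing the amplifier

Let $y,\theta_1,\dots,\theta_q$ be variables in an interval of fixed length $r_0$, with $q$ fixed. Put $r_j=r_0e^{-jw}$. Let $K=O(n^{1/16})$ be the first index for which $r:=r_K\le e^{-n}$. Let $\eta=e^{-Cn}$ for a fixed $C\ge2$.

**Lemma A.4.** *Given $y$, all $\theta_a$ and all $[\theta_a-\theta_b]_\eta$, a network of size $n/\log\gamma+O(n^{15/16})$ computes all $[y-\theta_a]_r$ with negligible error.*

*Proof.* Put $u_{j,a}=(y-\theta_a)/r_j$ and $T_{j,a}=\tanh u_{j,a}$. The $T_{0,a}$ are cheap. To compute $T_{j+1,a}$, branch into three overlapping cases.

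1. If $|u_{j,a}|\ge1$, return the sign of $T_{j,a}$.
2. If $|u_{j+1,b}|\le4$ for some $b<a$, compute $D=\tanh((\theta_b-\theta_a)/r_{j+1})$ by Lemma A.2(b). Return $(T_{j+1,b}+D)/(1+T_{j+1,b}D)$. The denominator is at least $1-\tanh4$.
3. If $|u_{j,a}|\le2$ and $|u_{j+1,b}|\ge3$ for all $b<a$, apply an amplifier from Lemma A.3 to $T_{j,a}$.

*Scheduling.* Assign the pair $(j,a)$ to amplifier number $j+2a$. Call the pair *active* if $|u_{j,a}|\le3$ and $|u_{j+1,b}|\ge2$ for all $b<a$. Multiplying $T_{j,a}$ by switches in $T_{j,a}^2$ and the $T_{j+1,b}^2$ gives a cheap signal. Up to negligible error, it equals $T_{j,a}$ in case 3 and vanishes when the pair is inactive. Feed each amplifier the sum of the signals assigned to it.

Two active pairs never share an amplifier. Indeed, if $j+2a=j'+2b$ with $b<a$, then $j'\ge j+2$, and activity of both pairs would give
$$3\ge|u_{j',b}|\ge e^w|u_{j+1,b}|\ge2e^w.$$
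So the amplifier receives the correct input whenever case 3 holds. The signal of $(j,a)$ depends only on amplifiers with smaller numbers, so the network is feedforward. There are at most $K+2q$ amplifiers, and the size so far is $n/\log\gamma+O(w+Kn^{7/8})$.

*Decoding.* Fix $a$ and drop it from the notation. We have $|u_0|\le1$ and $u_{j+1}=e^wu_j$. Hence $\sum_jT_j^2$ differs by at most $1+o(1)$ from the number of indices with $|u_j|>1$. It follows that
$$\ell_0:=w\sum_{j=0}^KT_j^2\qquad\text{satisfies}\qquad|\ell_0-\log(1+|u_K|)|\le3w.$$

For $j=0,1,\dots$, branch on whether $|u_{j+1}|\ge1$ (stop) or $|u_{j+1}|\le2$ (continue), stopping at $K$ at the latest. At the stopping index, $|u_j|\le2$ and $(K-j)w\le\ell_0+4w$. Thus $O(K)$ cheap operations give
$$v:=u_Ke^{-\ell_0-4w}=\operatorname{artanh}(T_j)\,e^{(K-j)w-\ell_0-4w}.$$

The number $p=v^2+e^{-2\ell_0-8w}$ lies in $[e^{-15w},1]$. With $c$ from (3), a network of size $O(w)$ computes
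$$\ell_1=\sum_{i=1}^{\lceil15w\rceil}\big(c(e^ip)-1\big)=\log p+O(1).$$
Compute $ve^{-\ell_1/2-8w}$ cheaply and multiply it by $e^{8w}$, obtaining $\mu=O(1)$. Then
$$y-\theta_a=\mu\cdot re^{\ell_0+4w+\ell_1/2},$$
and the second factor is comparable to $|y-\theta_a|+r$. Lemma A.2(a) completes the proof. ∎

### Step 4: Finer resolution by moving the point

Later steps need resolution $\eta\ll r$. A small displacement of $y$ supplies it without further amplification.

**Lemma A.5.** *There is a point $\tilde y$, depending on the data, with $|\tilde y-y|\le qr$, such that all $[\tilde y-\theta_a]_\eta$ are cheap given the inputs and outputs of Lemma A.4.*

*Proof.* We move $y$ once for each $a=1,\dots,q$. Before move $a$, we hold floating forms $(\mu_b,\ell_b)$ of $y-\theta_b$. They have resolution $\eta$ for $b<a$ and resolution $r$ for $b\ge a$. Define $\rho$ by
$$\rho^{-1}=r^{-1}+\sum_{b<a}e^{-\ell_b}.$$
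By Lemma A.2(a), $\log\rho$ is cheap.

Next we compute $(\mu,\ell)=[y-\theta_a]_\rho$. Branch to a term of the sum that is within a constant factor of the largest. If it is $r^{-1}$, then $r\asymp\rho$ and we convert the form already held. Otherwise $e^{\ell_b}\asymp\rho$ for some $b<a$, and we use $y-\theta_a=(y-\theta_b)+(\theta_b-\theta_a)$. In both cases the exponentials involved are $O(|y-\theta_a|+\rho)$, so Lemma A.2(a) applies.

Now set
$$\chi=e^{-N\mu^2},\qquad y^+=\theta_a+(y-\theta_a)\eta^\chi.$$
Then $y^+-\theta_a=\mu e^{\ell+\chi\log\eta}$. If $|\mu|\le1/N$, then $\chi\ge1-1/N$ and this exponential is $O(\eta)$. Otherwise it is at most $N|y^+-\theta_a|$. Hence $[y^+-\theta_a]_\eta$ is cheap.

It remains to update the other distances. With $U=(y-\theta_a)/\rho=\mu/\sqrt{1-\mu^2}$, we have $(y^+-y)/\rho=U(\eta^\chi-1)$. This is cheap when $|U|\le1/2$. It is negligible when $|U|\ge1/4$, because then $\chi\le e^{-N/17}$ and $|U|\le e^{O(n)}$. In particular, $|y^+-y|\le\rho/2\le r/2$.

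For $b\ne a$ we have $\rho\le e^{\ell_b}$, so the move reduces $e^{\ell_b}$ by at most half. Lemma A.2(a) therefore applies to $(y-\theta_b)+(y^+-y)$ at the existing resolution. ∎

### Step 5: From polynomials to semialgebraic functions

**Lemma A.6.** *For every semialgebraic $g:\mathbb R^p\to\mathbb R$ there are finitely many polynomials $P_j$ with the following property. On any set of points $x$ where the exponents of all $[P_j(x)]_0$ are $O(n)$, the form $[g(x)]_0$ has exponent $O(n)$ and is cheap given the $[P_j(x)]_0$.*

*Proof.* The input contains the signs of the $P_j$. By enlarging the list of polynomials, we can branch according to any fixed finite semialgebraic partition. We may therefore work on a piece where $g(x)$ is a root of a polynomial $Q(x,\cdot)$ of degree $m$, with coefficients in $\mathbb R[x]$ and nonvanishing leading coefficient. We use induction on $m$. If $m=1$, then $g$ is a quotient of polynomials and the claim is immediate.

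Let $m>1$. Among $0$ and the real roots of $Q',\dots,Q^{(m-1)}$, let $g_1(x)$ be nearest to $g(x)$, taking the smaller in a tie. After subdivision, $g_1$ is a root of one polynomial $Q_1$ of degree less than $m$ with nonvanishing leading coefficient.

For any polynomial $S$, the function $S(x,g_1)$ is a root of $\operatorname{Res}_y(Q_1(x,y),Z-S(x,y))$. This has degree $\deg Q_1$ in $Z$ and nonvanishing leading coefficient. So the induction hypothesis covers $g_1$ and all $c_i=Q^{(i)}(x,g_1)/i!$. We may restrict to the piece where $h=g-g_1\ne0$.

*The root is well conditioned.* The polynomial $\pi(t)=\sum_ic_ih^it^i$ vanishes at $1$. By the choice of $g_1$, none of $\pi',\dots,\pi^{(m)}$ vanishes on $(0,2)$. It follows that
$$|\pi'(1)|\ge b_m\max_i|c_ih^i|\tag{4}$$
for a constant $b_m>0$. Otherwise, normalized polynomials of this kind would converge to a nonzero polynomial with a zero of order $\nu\ge2$ at $1$. Its derivative of order $\nu-1$ changes sign at $1$. The same derivative of nearby polynomials would then vanish in $(0,2)$, a contradiction.

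*Computing the root.* Since $\pi(1)=0$, the two largest terms $|c_kh^k|$ and $|c_lh^l|$ are within a factor $m$ of each other. Subdivide to fix $k$ and $l$. Then $H=|c_k/c_l|^{1/(l-k)}$ satisfies $1/m\le|h|/H\le m$, and $\log H$ is cheap. The polynomial
$$\sum_i\frac{c_iH^i}{|c_k|H^k}\,t^i$$
has bounded, cheap coefficients. By (4), its derivative at the root $h/H$ is bounded away from zero.

Subdivide once more so that $h/H$ is within a sufficiently small constant of a fixed number. Newton's method from that number finds $h/H$ with negligible error in $O(\log n)$ steps. Finally, $|h|\le|g|$ and $|g_1|\le2|g|$, because $0$ was a candidate for $g_1$. Lemma A.2(a) therefore applies to $g=g_1+(h/H)H$ at resolution $0$. ∎

### Step 6: Induction on the dimension

**Lemma A.7.** *Fix $R>0$ and finitely many semialgebraic functions $g:T\times\mathbb R^d\to\mathbb R$, each continuous in $x$. There is a semialgebraic $H:T\to[1,\infty)$ with the following property.*

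*Fix $C\ge1$, let $n$ be large, and put $\eta=e^{-Cn}$. For each $t$ with $H(t)\le1/\eta$, there is a network of size at most $dn/\log\gamma+O(n^{15/16})$ such that, for every $\|x\|\le R$, its outputs are within $\eta$ of the forms $[g(t,\tilde x)]_\eta$. Here $\tilde x$ is one point common to all the $g$, and $\|\tilde x-x\|=O(e^{-n})$. The constants are uniform in $t$ and $x$.*

*Proof.* For $d=0$, take $H=1+\max_g|g|$. The outputs are then constants of magnitude $O(n)$.

*Choice of centres.* Let $d\ge1$. Extend the $g$ by zero outside $T$, and take polynomials $P_j(t,x)$ from Lemma A.6 for all of them. For each $t$, choose a unit vector at which the top homogeneous part of every nonzero $P_j(t,\cdot)$ is nonzero. Make it the last coordinate direction by an orthogonal change of variables, semialgebraic in $t$. This costs $O(d^2)$ connections.

Write $x=(x',y)$. After splitting $T$ into finitely many pieces, each $P_j$ is either identically zero or of the form
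$$P_j=a_j(t)\prod_\zeta(y-\zeta),\qquad a_j(t)\ne0,$$
with a fixed number $m_j$ of complex roots $\zeta$, which depend on $(t,x')$.

List $0$ and the real parts of all these roots in increasing order, and project them onto $I=[-R-1,R+1]$. Call the results $\theta_1,\dots,\theta_q$. They are semialgebraic and continuous in $x'$. For $y\in I$ and every root $\zeta$,
$$|y-\zeta|\ge\min_a|y-\theta_a|.\tag{5}$$

Apply the induction hypothesis to the functions $\theta_a$, $\theta_a-\theta_b$ and $c_{j,k,a}=\partial_y^kP_j(t,x',\theta_a)/k!$. Choose $H$ to dominate the function it provides and all $|a_j|^{-1}$. Let $H$ also dominate, on the ball of radius $R+1$, the suprema of all functions named and the $\alpha$-Hölder constants of the $g$, with $\alpha$ from (S2).

*Measuring the last coordinate.* Put $\eta_1=e^{-C_1n}$ and $\eta_2=e^{-C_2n}$, choosing first $C_1$ and then $C_2$ sufficiently large. Use the induction hypothesis at accuracy $\eta_2$, obtaining a point $\tilde x'$. The rest of the network will have size $n/\log\gamma+O(n^{15/16})$. By (2), it magnifies input errors by at most $e^{2n}$. Since $e^{2n}\eta_2\le\eta/3$, we may treat its inputs as exact.

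Lemma A.2(a) converts the differences of centres to resolution $\eta_1$. Lemmas A.4 and A.5 then give $\tilde y=y+O(e^{-n})$ and all $[\tilde y-\theta_a]_{\eta_1}$. Put $\tilde x=(\tilde x',\tilde y)$.

*Evaluation.* Among the points $y_i=\tilde y+6i\eta_1$, $0\le i\le q$, at least one has distance at least $3\eta_1$ from every centre. All $[y_i-\theta_a]_{\eta_1}$ are cheap. By branching on whether each distance is at least $\eta_1$ or at most $2\eta_1$, we reach an index $i$ with $|y_i-\theta_a|\ge\eta_1$ for all $a$.

Branch again to an index $a$ for which this distance is within a constant factor of the smallest. At the point $(\tilde x',y_i)$, inequality (5) gives, for each nonzero $P_j$,
$$\sum_k|c_{j,k,a}|\,|y_i-\theta_a|^k\le|a_j|\prod_\zeta\big(|y_i-\theta_a|+|\theta_a-\zeta|\big)=O(|P_j|),$$
and also $|P_j|\ge\eta\,\eta_1^{m_j}\ge\eta_2$. So Lemma A.2(a), applied to the Taylor expansion at $\theta_a$, computes $[P_j]_0$ cheaply. Lemma A.6 gives $[g(t,\tilde x',y_i)]_0$, and hence its form at resolution $\eta$.

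Each coordinate of $z\mapsto[z]_\eta$ is $(1/\eta)$-Lipschitz. Every branch is therefore within $O(\eta^{-2}\eta_1^\alpha)$ of $[g(t,\tilde x)]_\eta$. By Lemma A.1(d), so is the combined output. This error is below $\eta/3$ when $C_1$ is large. ∎

**Proof of Theorem 1.** Extend each $f_t\in\mathcal F$ to $\mathbb R^d$ by composing it with the projection onto the cube. Take $H$ from Lemma A.7 with $R=\sqrt d$. We must remove the restriction on $H(t)$.

For $0<\tau<1$, let $T_\tau$ be the set of $t$ for which $|f_t|\le1$ and $f_t$ is $(1/\tau)$-Lipschitz. Define
$$\Phi(\tau)=\sup_{t\in T_\tau}\ \inf\{H(t'):\|f_t-f_{t'}\|_\infty\le\tau\},$$
with $\Phi(\tau)=1$ if $T_\tau$ is empty. By Arzelà–Ascoli, the functions indexed by $T_\tau$ contain a finite $\tau$-net, so $\Phi(\tau)$ is finite. By (S1) and (S2), there is $C\ge1$ with $\Phi(\tau)<\tau^{-C}$ for all small $\tau$.

Let $n\ge\log(\Lambda/\varepsilon)$ and $\tau=e^{-n}$. The given $f$ is within $e^{-n}$ of some $f_{t'}$ with $H(t')\le e^{Cn}$. Apply Lemma A.7 to $t'$, and convert its output $(\mu,\ell)$ to $\mu e^\ell$. The result is
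$$f_{t'}(\tilde x)+O(e^{-n})=f(\tilde x)+O(e^{-n})=f(x)+O(\Lambda e^{-n}).$$
Taking $n=\log(\Lambda/\varepsilon)+O(1)$ proves the theorem. ∎

## Appendix B. Limits of Bounded-Weight Approximation

We prove Theorem 2. Put $n=\log(\Lambda/\varepsilon)$. The integer $m$ below is fixed in Step 4, in terms of $d,\delta,G,B$. We then choose $\varepsilon_0$ small enough for all estimates that require large $n$.

### Step 1: A target that oscillates along every long arc

Let
$$\omega(t)=\operatorname{dist}(t,2\mathbb Z),\qquad\varphi(\xi)=\sum_{i=1}^d4^{-i}\omega(\xi_i),\qquad\tau=4^{-d}/6.$$

**Lemma B.1.** *Suppose $\xi_1,\dots,\xi_d$ and $g$ are continuous and monotone along an arc, and $|g-\varphi(\xi)|\le\tau$ there. Then $\xi_i$ varies by at most $16^i$.*

*Proof.* Let $L_i$ be the variation of $\xi_i$. The arc contains at least $L_i-2$ nonoverlapping steps on which $\xi_i$ moves between consecutive integers. On each step $\omega(\xi_i)$ changes by $1$. Since $2\tau+\sum_{j>i}4^{-j}\le\frac23\,4^{-i}$, each step satisfies
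$$\tfrac13\,4^{-i}\le|\Delta g|+\sum_{j<i}4^{-j}|\Delta\xi_j|.$$
The monotone function $g$ varies by at most $1$. Summing over the steps gives $4^{-i}L_i\le4+3\sum_{j<i}4^{-j}L_j$. By induction, $4^{-i}L_i\le4^i$. ∎

Choose a finite sum $\psi(t)=\sum_jc_j\,h^2/(h^2+(t-t_j)^2)$ with $|\psi-\omega|\le\tau$ on $[0,m]$. A truncated Riemann sum for the Poisson integral of $\omega$, at a small height $h$, has this property. Define
$$f(x)=\frac{3\varepsilon}\tau\sum_{i=1}^d4^{-i}\psi(x_i/r),\qquad r=\frac{3\operatorname{Lip}(\psi)}\tau\cdot\frac\varepsilon\Lambda.$$
This is a $\Lambda$-Lipschitz rational network of the required form, with $\nu=rh$. Its width does not depend on $\varepsilon$ or $\Lambda$. For small $\varepsilon$ we have $|f|\le1$, and the cube $Q=[0,mr]^d$ lies in $[-1,1]^d$.

Suppose, for a contradiction, that a $G$-network $F$ satisfies $\|F-f\|_\infty\le\varepsilon$ and $W\le(1-\delta)dn/\log\gamma$.

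### Step 2: A path on which all neurons are nearly constant

Let $J(x)$ be the Jacobian of $x\mapsto(x,z_1,\dots,z_V)$. Its first $d$ rows form the identity. The row of $z_u$ is a combination of $k_u$ earlier rows, with coefficients of magnitude at most $\gamma$. By multilinearity, adding this row multiplies the largest absolute $d\times d$ minor by at most $\max(1,\gamma k_u)\le\gamma^{k_u}$. All these minors are therefore at most $\gamma^W$ in magnitude, and Cauchy–Binet gives
$$\sqrt{\det J^\top J}\le(d+V)^{d/2}\gamma^W.$$

Besicovitch's inequality says that the volume of a cube with a continuous Riemannian metric is at least the product of the $d$ distances between opposite faces (Petrunin, 2020, Theorems 1.11 and 1.12). Apply it to $Q$ with the metric $J^\top J$. Some pair of opposite faces is joined by a path $\Gamma$ of length at most
$$2mr\sqrt{d+V}\,\gamma^{W/d}=O(\sqrt n\,e^{-\delta n})\le\rho:=e^{-\delta n/2}.$$
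Let $x^0$ be its initial point, and let $z^0=z(x^0)$. Along $\Gamma$, the vector $y=z(x)-z^0$ has Euclidean norm at most $\rho$.

### Step 3: Reduction to boundedly many variables

The equations (1) are equivalent to
$$Ty=E(x-x^0)+A\,\mathcal N(y),\tag{6}$$
where $T=I-A\operatorname{diag}G'(z^0)$ and $\mathcal N(y)_u=G(z_u^0+y_u)-G(z_u^0)-G'(z_u^0)y_u$.

The matrices $A$, $E$ and $T$ have Frobenius norm $O(\sqrt n)$. Since $T$ is triangular with unit diagonal, its singular values $\sigma_j$ have product $1$. Hence
$$\sum_{\sigma_j<1}\log(1/\sigma_j)=\sum_{\sigma_j>1}\log\sigma_j\le\sum_j\sigma_j^2=O(n).$$
The number $p$ of singular values below $\rho^{1/4}$ is thus bounded in terms of $d,\delta,G,B$.

Replace these singular values by $1$ in the singular value decomposition. This gives $T'=T+UP$, where $U$ is $V\times p$, $P$ is $p\times V$, both have norm at most $1$, and $\|T'^{-1}\|\le\rho^{-1/4}$.

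Fix an integer $K$ with $(K-1)\delta/2\ge d+2$, and let $\mathcal N_K$ be the Taylor polynomial of $\mathcal N$ of degree $K$. By (G1), uniformly in $z^0$ and for $\|y\|\le1$,
$$\|\mathcal N(y)-\mathcal N_K(y)\|=O(\|y\|^{K+1}),\qquad\|D\mathcal N_K(y)\|=O(\|y\|).$$
For $(x,\zeta)\in\mathbb R^{d+p}$, let $Y(x,\zeta)$ be the result of $2K$ iterations, starting at $0$, of
$$\Theta(v)=T'^{-1}\big(E(x-x^0)+U\zeta+A\,\mathcal N_K(v)\big).$$
Then $Y$ is a polynomial map of degree at most $K^{2K}$.

Take $x\in\Gamma$ and $\zeta=Py$. By (6), $\|\Theta(y)-y\|\le\rho^K$. On the ball $\|v\|\le2\rho$, the Lipschitz constant of $\Theta$ is $O(\sqrt n\,\rho^{3/4})\le\rho^{1/2}$. The distances $\Delta_j$ from the iterates to $y$ therefore satisfy
$$\Delta_0\le\rho,\qquad\Delta_{j+1}\le\rho^{1/2}\Delta_j+\rho^K.$$
So the iterates stay in that ball, and $\|Y-y\|\le3\rho^K$. Using (6) again, we obtain
$$\|Y\|^2\le4\rho^2,\qquad\|TY-E(x-x^0)-A\,\mathcal N_K(Y)\|^2\le\rho^{2K-2}.\tag{7}$$

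Conversely, suppose that any pair $(x,\zeta)$ satisfies (7). Then $z^0+Y$ solves (1) at $x$ with residual at most $2\rho^{K-1}$. By (2) and the choice of $K$,
$$|z_V^0+Y_V-F(x)|\le2(W+2)e^{dn}\rho^{K-1}\le e^{-n}\le\varepsilon.\tag{8}$$

### Step 4: The contradiction

Let $X\subset\mathbb R^{d+p+1}$ consist of the points $(x,\zeta,g)$ that satisfy (7) and
$$x\in Q,\qquad\|\zeta\|^2\le1,\qquad g=\frac\tau{3\varepsilon}\big(z_V^0+Y_V(x,\zeta)\big).$$
Although $Y$ has $V$ components, (7) consists of only two polynomial inequalities. The ambient dimension and the number and degrees of the polynomials defining $X$ are bounded in terms of $d,\delta,G,B$. So the bound $K_*$ in (S3) can be chosen independently of $m$, $n$ and the network. Set $m=16^dK_*+1$.

By Step 3, $\Gamma$ lifts continuously to $X$. By (S3), the endpoints of the lift are joined in $X$ by at most $K_*$ arcs on which all coordinates are monotone. Everywhere on $X$, the bounds (8), $\|F-f\|_\infty\le\varepsilon$ and $|\psi-\omega|\le\tau$ give
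$$|g-\varphi(x/r)|\le\tfrac\tau3+\tfrac\tau3+\tfrac\tau3=\tau.$$
By Lemma B.1, each $x_i/r$ changes by at most $16^dK_*<m$ between the endpoints. But the endpoints lie over opposite faces of $Q$, so some $x_i/r$ changes by $m$. This contradiction proves Theorem 2. ∎
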